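# Lizards without Territories: Learning Need Not Converge, but Keenest-First Competition Secures Half the Clairvoyant Harvest

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Roughgarden proposed that an anole chases a prey exactly when doing so raises its lifetime average rate of intake. For a solitary lizard, this rule converges to the optimal foraging threshold. We analyze it for $N$ lizards that compete, without territories, for a Poisson stream of prey of finite total rate. Losing a contest costs nothing.

Convergence can fail: three identical lizards in the plane, with prey landing at nine points, oscillate forever with probability one. On networks of feeding sites where the nearer lizard wins, finding approximate equilibrium thresholds is PPAD-hard. Our main theorem shows that the rule succeeds nonetheless. If each contested prey goes to the lizard that by its own reckoning gains most from it, then with probability one the long-run total intake is at least half that of a planner who foresees every prey. No method without foresight can guarantee a larger fraction.

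If the nearest lizard wins instead, there are habitats where the fraction is $O(N^{-1/2})$ with positive probability. A version of a rule suggested by Littlestone obtains one fifth however contests are decided, provided that prey are worth the same to all lizards and chase times are fixed or exponential.

## 1. Introduction

An anole hunts from a perch, and while it runs after one insect it misses any others that land. It must therefore decide which prey are worth the time. Roughgarden [14] suggested a rule of thumb: remember the total catch and the total time, and chase a prey if doing so improves their ratio.

For one forager this rule is well understood. Goldberg, Hart and Wilson [7] prove that it converges to the threshold predicted by optimal foraging theory when prey land uniformly on the plane. McNamara [9] studies a running-average policy for Markov renewal processes. Neely [11] and Boursier, Garrec, Perchet and Scarsini [1] obtain optimal learning rates for related single-agent algorithms.

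As Goldberg, Hart and Wilson point out, their analysis leaves out competition. Suppose that lizards share their hunting ground, so that a prey which one ignores, or is too busy to chase, can be taken by another. Each lizard's opportunities then depend on which of its neighbors happen to be away. We ask what the rule achieves in this situation.

It need not find optimal thresholds. Theorem 2 gives three identical lizards in the plane, with prey landing at nine points, whose thresholds oscillate forever from every initial condition. Nor is this a defect of one particular rule. Theorem 3 shows that, on bounded-degree networks of feeding sites where the nearer lizard wins, it is PPAD-hard to find thresholds at which every lizard is within a fixed small tolerance of its optimum.

Our main result, Theorem 1, is that the rule divides the work well whether or not it converges. The rule attaches a *surplus* to each prey: its energy, less what the lizard would earn on average during the chase. Suppose that a contested prey goes to the lizard with the largest surplus, at no cost to the losers. Then, in any habitat with a finite rate of prey, the long-run total intake is at least half that of a central planner who knows all future prey. The lizards may differ, running may cost energy, and prey may escape. The fraction one half cannot be improved, even by a central planner who knows the distribution of prey but lacks foresight.

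The way contests are decided matters. If the nearest lizard wins, Theorem 4 gives habitats, with two sizes of prey and restricted fields of view, in which the rule can settle for an $O(N^{-1/2})$ fraction. Littlestone (see [7, Section 5]) suggested another rule, which balances running time against waiting time. Theorem 5 shows that a version of it obtains one fifth under every way of deciding contests, when prey are worth the same to all lizards and chase times are fixed or exponential.

The constant one half comes from prophet inequalities [8], as does the idea of splitting a reward into a price and a surplus [16]. Dickerson et al. [3] and Rusmevichientong, Sumida and Topaloglu [15] obtain factor one-half guarantees for reusable resources, of which lizards are an example. The latter also act greedily with respect to opportunity costs. Both algorithms are computed centrally from known arrival probabilities. Zhang and Cheung [17] treat unknown probabilities when capacities are large. What is new in Theorem 1 is that Roughgarden's unmodified rule attains the best constant with two private counters per lizard, although the opportunity costs that it produces may never settle.

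There are parallels in automated bidding. Gaitonde et al. [5] prove welfare guarantees that do not require convergence. Paes Leme et al. [12] observe oscillations in rings of three bidders. Our oscillator, like theirs, follows the inhibitory rings of mathematical biology [4, 6]. Our hardness proof reduces from the threshold games of Papadimitriou and Peng [13].

## 2. Formulation of the Model

Each prey has a *type* $x$, which may record its position, size and species. Prey appear according to a Poisson process with intensity $dt\times\mu(dx)$, where $\mu$ has total mass $A\in(0,\infty)$. Lizard $i\in\{1,\dots,N\}$ sees the types in a set $V_i$. All sets and functions of types are measurable.

If lizard $i$ chases a prey of type $x$, it is away for a time $H$ and gains energy $R$. The pair $(R,H)$ is drawn afresh from a distribution that depends only on $i$ and $x$. The means are $r_i(x)$ and $h_i(x)>0$, and both second moments are at most $B^2$. The energy may be zero or negative, which covers escaping prey and the extra cost of running. A lizard recognizes $r_i(x)$ and $h_i(x)$ on sight, but knows nothing about $\mu$ or the other lizards. We call these data a *habitat*.

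The process starts at a time $t_0>0$ with every lizard on its perch. Let $E_i(t)$ be an arbitrary initial value plus the energy of the chases that lizard $i$ has begun by time $t$. Its average intake is $\rho_i(t)=E_i(t)/t$. Define the surplus at price $p$ by

$$s_i(x,p)=\max\{0,\;r_i(x)-p\,h_i(x)\}\quad\text{for }x\in V_i,$$

and let it be zero for $x\notin V_i$.

Under *Roughgarden's rule*, a lizard is *willing* to chase a prey if it is on its perch and $s_i(x,\rho_i)>0$ just before the prey appears. For a prey of energy 1 at distance $d$ from a lizard of speed $v$, the surplus is the positive part of $1-d/X_i$, where $X_i=v/(2\rho_i)$. This $X_i$ is the foraging threshold studied in [7].

If no lizard is willing, the prey is lost. Otherwise exactly one willing lizard chases it, and the others stay on their perches. We distinguish two ways of choosing the winner.

- *Keenest-first:* the winner has the largest surplus $s_i(x,\rho_i)$. In the example above, it has the smallest value of $d/X_i$.
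- *Nearest-first:* the winner has the smallest mean chase time $h_i(x)$.

Unless stated otherwise, ties may be broken in any way that does not depend on the future. Keenest-first needs no referee. It results if the first lizard to move takes the prey, and the (negligibly short) reaction time is a common decreasing function of surplus.

A *clairvoyant planner* is told the times and types of all prey in advance. It may send after each prey any one lizard that sees it and is on its perch. It does not foresee the random outcomes of chases, but if chases are deterministic it knows everything. For a vector $p$ of prices, put

$$s^*(x,p)=\max_i s_i(x,p_i),\qquad S(p)=\int s^*(x,p)\,\mu(dx),\qquad \Lambda=\inf_{p\ge0}\Big(\sum_i p_i+S(p)\Big).$$

The quantity $\Lambda$ is the usual linear programming bound. We will see that no planner's long-run intake exceeds it.

Finally, let $I_i(t)$ be 1 if lizard $i$ is on its perch and 0 otherwise. Let $\pi_i(t,x)$ be the probability, given the past, that it would chase a prey of type $x$ appearing at time $t$. Thus $\pi_i(t,x)\le I_i(t)$ for almost all $t$.

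## 3. Overview

Let $m_i=\liminf_{t\to\infty}\rho_i(t)$. Theorem 1 follows from the inequality

$$S(m)\le\sum_i m_i.$$

There are two obstacles to proving it. The lizards' absences are correlated in ways that we cannot compute. Also, different lizards approach their lowest values at different times, so $m$ need not be a limit point of $\rho(t)$.

Lemma 1 accounts for a lizard's energy and time, and Lemma 2 bounds the planner. Lemma 3 shows that a lizard near its lowest value collects surplus at a rate of at most $m_i$ per unit of time *on its perch*. (Bounding a learning process through its lower limits is familiar from supermodular games [10].)

Lemma 4 removes the first obstacle. Whenever one of the lizards keenest for a prey is on its perch, one of them gets the prey. Their shares, each measured against that lizard's own perch time, therefore add up to at least one. The proof of Theorem 1 removes the second obstacle by using a different limit point for each lizard, and dividing the types and the lizards among these points so that nothing is counted twice.

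Theorems 2 and 3 rest on a single effect. A well-fed lizard declines distant prey, so it is on its perch more often and leaves less for its neighbor. Lemma 5 measures this inhibition. Lemmas 6 and 7 apply it to a ring of three lizards. Theorems 4 and 5 use only the accounting lemmas.

## 4. Technical Results

### The intake of the population

**Lemma 1:** Suppose that decisions are made in any way that does not depend on the future. With probability one, uniformly for $t_0\le s\le t$,

$$E_i(t)-E_i(s)=\int_s^t\!\!\int \pi_i r_i\,d\mu\,d\tau+o(t),\tag{1}$$

$$t-s=\int_s^t\Big(I_i+\int\pi_i h_i\,d\mu\Big)d\tau+o(t).\tag{2}$$

Consequently, for every real $p$,

$$E_i(t)-E_i(s)-p(t-s)=\int_s^t\Big(\int\pi_i\,(r_i-ph_i)\,d\mu-pI_i\Big)d\tau+o(t).\tag{3}$$

**Proof:** Sum the energies of the chases begun by time $t$ and subtract $\iint\pi_ir_i\,d\mu\,d\tau$. The result is a martingale whose variance grows at rate at most $AB^2$. The same holds for the durations, with $h_i$ in place of $r_i$. By Fact A of the appendix, both martingales are $o(t)$.

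The sum of the durations differs from the time spent away only by the time left in the current chase. The chase of the $k$th prey lasts longer than $\eta k$ with probability at most $B^2/(\eta k)^2$. By the Borel–Cantelli lemma, the time left is $o(t)$. ∎

**Lemma 2:** With probability one, a clairvoyant planner collects at most $\Lambda t+o(t)$ energy by time $t$.

**Proof:** Fix $p\ge0$. Each chase by lizard $i$ satisfies

$$R\le p_iH+s^*(x,p)+\big[(R-r_i(x))-p_i(H-h_i(x))\big].$$

Sum over the chases begun by time $t$. The durations for each lizard total at most $t+o(t)$. The terms $s^*(x,p)$, even when summed over all prey, total $S(p)t+o(t)$. The bracketed terms are martingale differences of bounded variance, also when the arrivals are known in advance, so they total $o(t)$. Now let $p$ run through a sequence approaching the infimum. ∎

Assume now that the lizards follow Roughgarden's rule, and fix an outcome on which Lemma 1 holds. By (1), $|\rho_i(t)|\le AB+o(1)$. Let $p$ be a limit point of the vector $\rho(t)$, and choose $t_n\to\infty$ with $\rho(t_n)\to p$. For $0<\theta\le1/2$, call $[(1-\theta)t_n,t_n]$ the $n$th *window*. Put $\omega=5AB^2\theta$ and

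$$W_i^n=\int_{\text{window}}I_i\,d\tau,\qquad q_i^n(x)=\frac1{W_i^n}\int_{\text{window}}\pi_i(\tau,x)\,d\tau.$$

By (2), $W_i^n\ge\theta t_n/(1+AB)-o(t_n)$. So $q_i^n$ is defined for large $n$, and lies in $[0,1]$.

**Lemma 3:** The following hold however contests are decided.

(a) For large $n$, $|\rho_i(\tau)-p_i|\,h_i(x)\le\omega$ for all $i$, all $x\in V_i$ and all $\tau$ in the window.

(b) If $p_i=m_i$, then $\int q_i^n(x)\,s_i(x,p_i)\,\mu(dx)\le p_i+A\omega+o(1)$.

(c) If $p_i=\limsup\rho_i(t)$, then $p_i\le\int s_i(x,p_i)\,\mu(dx)$.

**Proof:** For $\tau$ in the window, (1) gives

$$|\rho_i(\tau)-\rho_i(t_n)|\le\frac{|E_i(t_n)-E_i(\tau)|+|\rho_i(t_n)|(t_n-\tau)}{\tau}\le4AB\theta+o(1).$$

This proves (a).

For (b), we have $E_i(t_n)=p_it_n+o(t_n)$ and $E_i((1-\theta)t_n)\ge p_i(1-\theta)t_n-o(t_n)$. Thus the left side of (3), taken over the window at price $p_i$, is at most $o(t_n)$. Dividing by $W_i^n$ gives

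$$\int q_i^n\,(r_i-p_ih_i)\,d\mu\le p_i+o(1).\tag{4}$$

If $q_i^n(x)>0$, the lizard was willing to chase $x$ at some time in the window. By (a), $r_i(x)-p_ih_i(x)\ge s_i(x,p_i)-\omega$ for such $x$. This proves (b).

Under the hypothesis of (c), the same argument gives (4) with the inequality reversed. Its left side is at most $\int s_i(x,p_i)\,\mu(dx)$. ∎

If $s^*(x,p)>0$, let $K(x,p)$ be the set of lizards $i$ with $s_i(x,p_i)=s^*(x,p)$. Otherwise let $K(x,p)$ be empty.

**Lemma 4:** Suppose that contests are keenest-first. Let $p$ be a limit point of $\rho(t)$, and let $J$ be a set of lizards with $p_i=m_i$ for all $i\in J$. Then

$$\int_{\{x:\,K(x,p)\subseteq J\}}s^*(x,p)\,\mu(dx)\le\sum_{i\in J}m_i.$$

In particular, every $m_i$ is nonnegative.

**Proof:** Call a type $x$ *separated* if $K=K(x,p)$ is a nonempty subset of $J$, and $s^*(x,p)$ exceeds both 0 and every $s_j(x,p_j)$ with $j\notin K$ by more than $2\omega$.

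Let $x$ be separated and $n$ large. By Lemma 3(a), throughout the window every member of $K$ has a positive surplus, larger than that of every lizard outside $K$. Hence, for almost all $\tau$ in the window,

$$\sum_{i\in K}\pi_i(\tau,x)=\max_{i\in K}I_i(\tau).$$

Let $W$ be the integral of the right side over the window. Then $W\ge W_i^n$ for each $i\in K$, so

$$\sum_{i\in K}q_i^n(x)\ge\frac1W\sum_{i\in K}\int_{\text{window}}\pi_i(\tau,x)\,d\tau=1.$$

Sum Lemma 3(b) over $i\in J$ and let $n\to\infty$. The integral of $s^*$ over the separated types is then at most $\sum_{i\in J}m_i+NA\omega$. Letting $\theta\to0$ gives the inequality, by monotone convergence. For the last claim, take $J=\{i\}$ and a limit point with $p_i=m_i$. ∎

**Theorem 1:** In any habitat of Section 2, suppose that the lizards follow Roughgarden's rule and that contests are keenest-first. Then, from every initial condition, with probability one

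$$\sum_{i=1}^N\liminf_{t\to\infty}\frac{E_i(t)}t\ \ge\ \frac\Lambda2.$$

Thus the long-run total intake is at least half that of any clairvoyant planner. No policy without foresight guarantees a larger fraction in all habitats, even if it knows $\mu$.

**Proof:** For each $k=1,\dots,N$, choose a limit point $p^k$ with $p^k_k=m_k$. Note that $p^k\ge m$ in every coordinate. Let

$$U_k=\{i:p_i^k=m_i\},\qquad J_k=U_k\setminus(U_1\cup\dots\cup U_{k-1}).$$

Since $k\in U_k$, every lizard lies in exactly one $J_k$.

Take a type $x$ with $s^*(x,m)>0$, and assign it to the least $k$ for which $K(x,m)$ meets $U_k$. Consider raising the prices from $m$ to $p^k$.

- The lizards in $K(x,m)\cap U_k$ keep the surplus $s^*(x,m)$.
- The other members of $K(x,m)$ fall strictly below it, because their prices rise and $h_i(x)>0$.
- The remaining lizards were already below it, and their surpluses do not increase.

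Therefore $s^*(x,p^k)=s^*(x,m)$ and $K(x,p^k)=K(x,m)\cap U_k$. By the minimality of $k$, this set is contained in $J_k$.

By Lemma 4, the integral of $s^*(x,m)$ over the types assigned to $k$ is at most $\sum_{i\in J_k}m_i$. Summing over $k$ gives $S(m)\le\sum_im_i$. Since $m\ge0$,

$$\Lambda\le\sum_im_i+S(m)\le2\sum_im_i.$$

For the last claim we adapt the standard example for prophet inequalities. Take one lizard and let every chase last exactly $\nu$, where $\nu$ is small. Large prey have energy 1 and rate 1. Small prey have energy $\nu$ and rate $\nu^{-2}$. At price 1 the integrand in (3) is never positive, so a policy without foresight has long-run intake at most 1.

The planner chases every prey that it can, except that it ignores a small prey if a large one is due within time $\nu$. It then catches large prey at rate at least $e^{-\nu}$. At least a fraction $1-2\nu$ of all times are more than $\nu$ away from every large arrival. At these times the lizard is either chasing a small prey or ready to. It is ready for at most a fraction $\nu$ of all time, since it starts chases at rate $\nu^{-2}$ while ready and at overall rate at most $1/\nu$. Hence the planner's intake is at least $e^{-\nu}+1-3\nu$, which tends to 2 as $\nu\to0$. ∎

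### The thresholds of individual lizards

Let $G$ be a directed graph without loops, whose in-degrees $d_i^-$ and out-degrees $d_i^+$ are at most 2. For small $\varepsilon>0$, we define a habitat $\mathcal H(G,\varepsilon)$ with one lizard for each vertex. Every prey has energy 1, and a chase lasts exactly as long as the distance to the prey. Prey land at the following sites.

| Site | Distance | Rate |
|---|---|---|
| home site of $i$ | $0.8$ from $i$ | $b_i$ |
| outlying site of $i$ | $1$ from $i$ | $1$ |
| shared site of the arc $j\to i$ | $0.6$ from $j$ and $0.7$ from $i$ | $\varepsilon$ |

Each lizard sees only the sites listed for it. The rates $b_i=5+O(\varepsilon)$ are defined by

$$0.2\,b_i+0.4\,\varepsilon d_i^++0.3\,\varepsilon d_i^-=1+0.3\,\varepsilon c_i,\qquad c_i=\frac{5d_i^-+1/2}{30}.$$

In this subsection, the constants in $O(\cdot)$ do not depend on $G$ or $\varepsilon$.

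Suppose that all lizards are willing to chase shared prey, that the nearer one wins, and that lizard $i$ accepts home prey with probability $f_i$. At price 1, outlying prey contribute nothing to the integrand in (3). That integrand is therefore exactly

$$I_i\Big(0.3\,\varepsilon\Big(c_i-\sum_{j\to i}I_j\Big)-0.2\,b_i(1-f_i)\Big).\tag{5}$$

**Lemma 5:** Let $j\to i$ be an arc. Run $\mathcal H(G,\varepsilon)$ from any state for a block of time of length $L=\varepsilon^{-1/2}$. Suppose that $j$ accepts home and outlying prey with fixed probabilities $f$ and $g$. Suppose that the decisions of $i$ about home and outlying prey depend only on its own history and random choices. Then, with $u=1/(1+4f+g)$,

$$\Big|\,\mathrm E\int_{\text{block}}I_i\,(I_j-u)\,d\tau\,\Big|=O(1).$$

**Proof:** A prey lands at a shared site of $i$ or $j$ during the block with probability at most $8\varepsilon L$. Deleting such prey changes the expectation by at most $8\varepsilon L^2=8$, and makes $I_i$ and $I_j$ independent.

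Couple lizard $j$ with a stationary copy that uses the same prey and random choices. The two agree from the end of the first unit interval with no prey at its two remaining sites. Each unit interval has this property with probability at least $e^{-7}$. The stationary copy is on its perch with probability $1/(1+0.8b_jf+g)=u+O(\varepsilon)$. Thus, at time $\tau$ into the block,

$$|\mathrm EI_j-u|\le(1-e^{-7})^{\lfloor\tau\rfloor}+O(\varepsilon).$$

The integral of this bound over the block is $O(1)$. ∎

Now let $G$ be the cycle $1\to2\to3\to1$, with indices taken modulo 3. Then $c_i=11/60$, and the $b_i$ have a common value $b$. Put the perches at the corners of an equilateral triangle of side 1.3, and the shared sites on its sides. Put each lizard's other two sites on the ray from its perch that points away from the center. Every distance from a perch to a site that is not in the table then exceeds 1.1.

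We let every lizard see the whole plane, and call this habitat the *triangle*. In the next two lemmas the lizards follow Roughgarden's rule, and contests are either keenest-first or nearest-first.

Let $\mathcal B=[0.95,1.05]^3$. While $\rho\in\mathcal B$, each lizard is willing to chase its home and shared prey, and ignores the sites not listed for it. It chases its outlying prey exactly when $\rho_i<1$. Under either kind of contest the nearer lizard wins at a shared site, since $0.6\times1.05<0.7\times0.95$. So (5) applies, with $f_i=1$.

**Lemma 6:** In the triangle with $\varepsilon$ small enough, with probability one $\rho(t)\in\mathcal B$ for all large $t$.

**Proof:** If $\limsup\rho_i\ge1$, then Lemma 3(c) bounds it by $0.2b+0.7\varepsilon=1+O(\varepsilon)$.

For the lower bound, let $m_i$ be the least of the three lower limits, and suppose that $m_i<1$. Choose a limit point $p$ with $p_i=m_i$. We claim that $m_i\ge b(1-0.8m_i)$, which gives $m_i\ge b/(1+0.8b)=1-O(\varepsilon)$.

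Let $x$ be the home site of $i$. Under nearest-first contests, $q_i^n(x)=1$ for small $\theta$ and large $n$, and the claim follows from Lemma 3(b).

Under keenest-first contests, $m_i\ge0$. If $m_i=0$, then $K(x,p)=\{j:p_j=0\}$, and Lemma 4 applied to this set gives $b\le0$, which is false. So $m_i>0$. Then $K(x,p)=\{i\}$, and Lemma 4 gives the claim. ∎

Put $Z_i(t)=(1200/\varepsilon)(E_i(t)-t)$, which has the sign of $\rho_i(t)-1$. Let $\eta=10^{-6}$.

**Lemma 7:** Consider the triangle with $\varepsilon$ small enough. For every $\beta>0$ there is a constant $C>0$ with the following property. Let $T$ be a finite stopping time, and put $D(t)=C+t-T$. With probability at least $1-\beta$ given the past at $T$, the following hold for every $i$ and every interval $[s,t]\subseteq[T,\infty)$ on which $\rho\in\mathcal B$.

(a) $|Z_i(t)-Z_i(s)|\le360(t-s)+\eta D(t)$.

(b) If $\sigma\in\{-1,1\}$ and $\sigma Z_{i-1}>0$ on $(s,t)$, then

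$$(t-s)-\eta D(t)\ \le\ -\sigma\big(Z_i(t)-Z_i(s)\big)\ \le\ 1.2(t-s)+\eta D(t).$$

**Proof:** Call an error *small* if it is a sum of three kinds of terms: a term $O(\sqrt\varepsilon)(t-s)$, a term bounded by a function of $\varepsilon$, and increments of finitely many martingales as in Fact A. First fix $\varepsilon$ so that the first term is at most $\eta(t-s)/2$ in absolute value, and then take $C$ large. By Fact A, all the small errors below are then at most $\eta D(t)$, simultaneously for all $s$ and $t$, with conditional probability at least $1-\beta$.

Write $j=i-1$. Chase times are bounded, so by (5) and the proof of Lemma 1, up to small errors,

$$Z_i(t)-Z_i(s)=360\int_s^tI_i\Big(\frac{11}{60}-I_j\Big)d\tau,\qquad\frac{t-s}6\le\int_s^tI_i\,d\tau\le\frac{t-s}5.\tag{6}$$

This gives (a).

For (b), let $u=1/5$ if $\sigma=1$, and $u=1/6$ if $\sigma=-1$. Cut $[T,\infty)$ into blocks of length $L$. On each block, run an auxiliary process from the true state at the start of the block, using the same prey. In this process each lizard is confined to its listed sites and accepts all home and shared prey, with the nearer lizard winning. Lizard $j$ accepts outlying prey exactly when $\sigma=-1$. The others do so when their own averages are below 1.

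Let $\xi$ be the integral of $I_i(I_j-u)$ over the block in the auxiliary process. Then $|\xi|\le L$, and by Lemma 5 its mean given the past is $O(1)$. Subtracting these means from the successive values of $\xi$ leaves bounded martingale differences.

Under the hypothesis of (b), the auxiliary and true processes agree on every block inside $(s,t)$. Hence $\int_s^tI_i(I_j-u)\,d\tau$ is a small error. Since $360(11/60-u)=-6\sigma$, part (b) follows from (6). ∎

**Theorem 2:** In the triangle with $\varepsilon$ small enough, suppose that the lizards follow Roughgarden's rule, with keenest-first or nearest-first contests. From every initial condition, with probability one, every lizard satisfies

$$\liminf_{t\to\infty}\rho_i(t)\le1-\frac\varepsilon{8000},\qquad\limsup_{t\to\infty}\rho_i(t)\ge1+\frac\varepsilon{8000}.$$

In particular, none of the foraging thresholds $1/\rho_i(t)$ converges.

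**Proof:** Let $\mathcal A$ be the event in the statement. Take $C$ from Lemma 7 with $\beta=1/2$.

*Step 1: An oscillation, once started, grows.* Suppose that $\rho$ stays in $\mathcal B$ from time $T$ on and that the bounds of Lemma 7 hold. Suppose that at some time $s\ge T$, with $D=D(s)$,

$$Z_1\ge0,\qquad Z_2\ge0.15D,\qquad Z_3\le-0.1D.\tag{7}$$

Let $s'$ be the first later time at which $Z_2\le0$. For finite $t\in[s,s']$, Lemma 7(b) gives

$$Z_3(t)\le-0.1D-(t-s)+\eta D(t)<0,$$

and hence also

$$Z_1(t)\ge(t-s)-\eta D(t).$$

The last expression is positive for $t\ge s_1=s+2\eta D$. By Lemma 7(a), $Z_2\ge0.149D$ on $[s,s_1]$, so $s'>s_1$. Applying Lemma 7(b) to $Z_2$ from time $s_1$ shows that $s'$ is finite, and that $\Delta=s'-s$ satisfies

$$0.149D\le1.2\Delta+\eta(D+\Delta).$$

Thus $\Delta\ge0.12D$. With $D'=D(s')=D+\Delta$, this gives $\Delta\ge0.107D'$. Therefore

$$Z_1(s')\ge\Delta-\eta D'\ge0.1D',\qquad-Z_3(s')\ge0.1D'+0.9\Delta-\eta D'\ge0.15D'.$$

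So (7) holds at time $s'$ for the triple $(-Z_2,-Z_3,-Z_1)$.

The bounds of Lemma 7 are unchanged by rotating the indices and reversing all signs. The argument therefore repeats forever, and $D$ grows by a factor of at least 1.12 each time. In any six consecutive repetitions, each of $\pm Z_1,\pm Z_2,\pm Z_3$ takes the middle place in (7). Since $D(t)/t\to1$, the event $\mathcal A$ occurs.

*Step 2: The signs are mixed at arbitrarily late times.* For an integer $n\ge t_0$, let $T_n$ be the first time from $n$ on at which $\min_iZ_i\le0\le\max_iZ_i$. The $Z_i$ move continuously except for jumps, and only one of them jumps at a time. So if $T_n=\infty$, all three keep a common strict sign $\sigma$ forever. Outside an event of probability $\beta$, Lemmas 6 and 7(b) would then give $\sigma Z_i\to-\infty$, a contradiction. Here $\beta$ can be arbitrarily small, so $T_n$ is finite with probability one.

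*Step 3: Mixed signs can start an oscillation.* Choose signs $\sigma_i$, not all equal, with $\sigma_iZ_i(T_n)\ge0$. Let $\ell$ be a large integer, and cut $[T_n,T_n+\ell]$ into intervals of length $0.05$. Consider the event that each interval brings a prey to the home site of every lizard with $\sigma_i=1$, and that no prey lands elsewhere. Its conditional probability is at least some $\alpha>0$ that depends only on $\ell$ and $\varepsilon$.

Suppose that this event occurs and that $\rho$ stays in $\mathcal B$. A lizard with $\sigma_i=1$ starts a chase within time 1.1, and then at intervals of at most 0.9. So its value of $E_i(t)-t$ rises by at least $\ell/9-3$. For a lizard with $\sigma_i=-1$, this value falls by $\ell$.

Fix $\ell$ large enough that these changes give $\sigma_iZ_i(T_n+\ell)\ge C$ for all $i$. After rotating the indices and possibly reversing all signs, (7) holds at $s=T=T_n+\ell$.

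Let $\mathcal F_n$ be the past at time $n$, and let $\mathcal L_n$ be the event that $\rho(t)\notin\mathcal B$ for some $t\ge n$. We have shown that

$$\Pr(\mathcal A\mid\mathcal F_n)+\Pr(\mathcal L_n\mid\mathcal F_n)\ge\alpha/2.$$

By Lemma 6, the second term tends to zero in probability. By Lévy's zero–one law, the first tends to the indicator of $\mathcal A$. Hence $\Pr(\mathcal A)=1$. ∎

We next set learning aside and ask how hard it is to find good thresholds by any method. A *threshold strategy* $(X,\phi)$ accepts all prey nearer than $X$, accepts prey at distance exactly $X$ with probability $\phi$, and declines the rest.

With nearest-first contests, a choice of such strategies in $\mathcal H(G,\varepsilon)$ determines long-run intakes $\lambda_i$, because the process regenerates whenever all lizards are on their perches. The choice is a *$\delta$-equilibrium* if no lizard can raise its $\lambda_i$ by more than $\delta$ by switching to another threshold strategy.

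**Theorem 3:** There are rational constants $\varepsilon,\delta>0$ such that, with nearest-first contests, every habitat $\mathcal H(G,\varepsilon)$ has a $\delta$-equilibrium, and it is PPAD-hard to find one given $G$.

**Proof:** Let $f_i$ and $g_i$ be the probabilities that lizard $i$ accepts home and outlying prey. If $g_i>0$ then $f_i=1$. If $f_i>0$, the lizard accepts all shared prey. Put $u_i=1/(1+4f_i+g_i)\ge1/6$. By Lemma 1, whatever the others do, lizard $i$ is on its perch for a fraction $u_i+O(\varepsilon)$ of the time, and

$$\lambda_i=(5f_i+g_i)u_i+O(\varepsilon)=1-(1-f_i)u_i+O(\varepsilon).\tag{8}$$

Let $\delta=10^{-6}\varepsilon$. By (8), every $\delta$-equilibrium has $f_i=1-O(\varepsilon)$ for all $i$.

Consider any strategies with this property. Put $y_i=30/(5+g_i)-5$, which ranges over $[0,1]$ as $g_i$ does. Then $u_i=(5+y_i)/30+O(\varepsilon)$. By Lemma 5, the long-run average of $I_iI_j$ is $u_iu_j+O(\sqrt\varepsilon)$ for each arc $j\to i$. So (3) and (5) give

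$$\lambda_i=1+\frac\varepsilon{3000}(5+y_i)\Big(\frac12-\sum_{j\to i}y_j\Big)-P_i+O(\varepsilon^{3/2}),\tag{9}$$

where $P_i\ge0$, and $P_i=0$ if $f_i=1$.

Suppose that $\sum_{j\to i}y_j>0.6$ and $y_i>0.1$. Switching to $f_i=1$ and $y_i=0$ gains at least $0.01\varepsilon/3000-O(\varepsilon^{3/2})$, which exceeds $\delta$ for small $\varepsilon$. If $\sum_{j\to i}y_j<0.4$ and $y_i<0.9$, then switching to $f_i=1$ and $y_i=1$ gains as much. Thus every $\delta$-equilibrium yields a solution $y$ of the PPAD-hard problem in Fact B.

For existence, Kakutani's theorem gives a vector $y\in[0,1]^N$ in which each $y_i$ maximizes $y_i(1/2-\sum_{j\to i}y_j)$ given the others. Use the corresponding $g_i$, with every $f_i=1$. By (8), any profitable switch has $f_i=1-O(\varepsilon)$. By (9), it gains only $O(\varepsilon^{3/2})$, which is at most $\delta$ for small $\varepsilon$. ∎

### Other ways of deciding contests

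**Theorem 4:** For all large $M$ there is a habitat with $M+1$ lizards, exponential chase times, and prey energies that do not depend on the lizard, with the following properties. A fixed assignment of types to lizards has total intake at least $\sqrt M/5$. Under Roughgarden's rule with nearest-first contests and uniformly random tie-breaking, from every initial condition, the long-run total intake is at most $5/4$ with positive probability.

**Proof:** Number the lizards $0,1,\dots,M$. For each $k\ge1$ there is a type of large prey, with energy 1 and rate $a=1/(4\sqrt M)$. Only lizards 0 and $k$ see it, and their mean chase times are 1 and 2. If each lizard $k\ge1$ chases only its own large prey and lizard 0 rests, the total intake is $Ma/(1+2a)\ge\sqrt M/5$.

There is also one type of small prey, seen by all, with energy $1/(4M^2)$ and rate $2M^2$. Its mean chase time is a very small $\zeta>0$ for lizard 0, and $1/M$ for the others.

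Put $\kappa_0=1$, and $\kappa_k=1/(4M)$ for $k\ge1$. As long as $\rho_i<\kappa_i$ for all $i$, every lizard accepts everything that it sees. When everything is accepted, the activities of the lizards form a finite irreducible Markov chain. We claim that its stationary intakes satisfy $\lambda_i<\kappa_i$.

It suffices to prove the claim for $\zeta=0$, where lizard 0 takes small prey instantly. Indeed, its short chases occupy at most a fraction $2M^2\zeta$ of the time. The chain observed outside them has transition rates that converge to those for $\zeta=0$, so the stationary intakes converge too.

For $\zeta=0$, lizard 0 is on its perch with probability $w=1/(1+Ma)$, and $\lambda_0=(1/2+Ma)w<1$. Fix $k\ge1$. Let $u$ be the probability that lizard $k$ is on its perch, and let $z$ be the probability that it is on its perch while lizard 0 is away. By (3),

$$\lambda_k-\kappa_k\le az-\kappa_ku.\tag{10}$$

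To bound $z$, let $Q$ be the number of lizards $1,\dots,M$ on their perches. We compare the mean rates at which $Q(Q+1)/2$ falls and rises.

- Departures after small prey lower it at mean rate $2M^2\cdot Mz$.
- While lizard 0 is away, the others return at total rate at most $M^2$, and each return adds $Q+1$. This contributes at most $M^2(Mz+1)$.
- During a stay of lizard 0 on its perch, no other lizard leaves, so the total rise is at most $M^2$. Such stays begin at rate less than 1.

In stationarity the rises and falls balance. Hence $2M^3z\le M^3z+2M^2$, and $z\le2/M$.

Lizard $k$ is chasing a large prey with probability $2az$. During each stay of lizard 0, it spends an expected time of at most $1/M$ finishing a small chase. So $u\ge w-1/M-2az$. Since $w\sim4/\sqrt M$, we have $u>8a$ for large $M$. Then $az\le8a\kappa_k<\kappa_ku$, and (10) proves the claim.

Start the chain with all lizards on their perches, and let $F_i(\tau)$ be the energy that lizard $i$ collects in time $\tau$. By the claim and the ergodic theorem, there is a constant $C'$ such that, with probability at least $1/2$, $F_i(\tau)\le\kappa_i\tau+C'$ for all $i$ and $\tau$.

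Choose $t_1\ge t_0$ with $E_i(t_0)+C'<\kappa_it_1$ for all $i$. With positive probability no prey appears before $t_1$. With conditional probability at least $1/2$, the learning process then follows the chain and keeps $\rho_i<\kappa_i$ forever. Finally, $\sum_i\kappa_i=5/4$. ∎

Littlestone's suggestion was to adjust the threshold so that a lizard runs for twice as long as it waits. We implement it as follows. Fix $\gamma>0$, and let

$$\kappa_i(t)=\exp\big(\gamma\,[\,\text{time spent away}-2\times\text{time spent on the perch}\,]\big).$$

Under the *balance rule*, a lizard on its perch is willing to chase a prey that it sees if $r_i(x)>\kappa_i(t)h_i(x)$.

**Theorem 5:** In a habitat of Section 2, suppose that $r_i(x)=r(x)$ does not depend on $i$, and that each chase time is deterministic or exponential. Let the lizards follow the balance rule with $\gamma B\le1/4$. Let contests be decided in any way that does not depend on the future. Then, with probability one,

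$$\liminf_{t\to\infty}\frac1t\sum_iE_i(t)\ge\frac\Lambda5.$$

**Proof:** Measure time from the start of the process, and let $\bar\kappa_i$ be the average of $\kappa_i$ over $[0,t]$. The derivative of $\log\kappa_i$ is $\gamma(1-3I_i)$. Hence $\int_0^t\kappa_i(1-3I_i)\,d\tau=(\kappa_i(t)-1)/\gamma$, and so

$$2t\bar\kappa_i\le3\int_0^t\kappa_i(1-I_i)\,d\tau+\frac1\gamma.$$

Consider a chase with means $r$ and $h$ that starts when $\kappa_i=\kappa<r/h$. It contributes at most $\kappa(e^{\gamma H}-1)/\gamma$ to the integral. For either kind of chase time, this quantity has mean at most $\kappa h/(1-\gamma h)\le4r/3$ and second moment $O(B^2)$. By Fact A, the integral is at most $\frac43E_i(t)+o(t)$. Therefore

$$\bar\kappa_i\le2E_i(t)/t+o(1).\tag{11}$$

Next fix $x\in V_i$ with $r(x)>0$, and put $y=r(x)/h_i(x)$. Differentiating $\min\{\log\kappa_i,\log y\}$ gives

$$\int_0^t\mathbf 1\{\kappa_i<y\}(1-3I_i)\,d\tau\le\frac{\max\{0,\log y\}}\gamma.$$

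So, apart from a bounded amount of time, lizard $i$ is on its perch for at least a third of the time during which $\kappa_i<y$. By Markov's inequality, $\kappa_i<y$ for at least a fraction $1-\bar\kappa_i/y$ of $[0,t]$.

Let $\psi_t(x)$ be the fraction of $[0,t]$ during which some lizard is willing to chase $x$. We have shown that $r(x)\psi_t(x)\ge s_i(x,\bar\kappa_i)/3-o(1)$ for each $i$ and $x$, where the error is at most $B$. By (1) and dominated convergence,

$$\frac1t\sum_iE_i(t)=\int r\,\psi_t\,d\mu+o(1)\ge\frac{S(\bar\kappa)}3-o(1).$$

Together with (11), this gives $\Lambda\le\sum_i\bar\kappa_i+S(\bar\kappa)\le5\sum_iE_i(t)/t+o(1)$. ∎

## 5. Discussion

For a solitary lizard, the case for Roughgarden's rule is that it reaches the optimum. Without territories, that case cannot be made in general. By Theorem 3, no rule that can be simulated efficiently finds equilibrium thresholds in polynomial time in every habitat, unless PPAD has randomized polynomial-time algorithms.

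Theorem 1 supplies a different case for the rule. A lizard's lifetime average serves as the price of its time. When contests respect these prices, the population has the same worst-case guarantee against a clairvoyant as the best centrally managed population. The theorem applies equally to drivers or servers who accept only jobs that beat their own average earnings, provided that each job goes to the free one with the largest surplus.

The results have limits. The guarantees are asymptotic, and we give no rate. We assume that a lost contest costs nothing and that lizards judge the mean energy and duration of a chase correctly. We do not consider lizards that exaggerate their keenness. The oscillation in Theorem 2 and the tolerance in Theorem 3 are small constants, and both constructions concentrate prey at points. The networks in Theorem 3 need not lie in the plane.

We leave open what happens to identical lizards with full fields of view when identical prey land uniformly on a region of the plane. We do not know whether their thresholds converge for every arrangement of perches, or whether nearest-first contests then secure a constant fraction of $\Lambda$.

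## Appendix

We use two known facts.

**Fact A.** Let $Y$ be a right-continuous martingale and $T$ a finite stopping time. Suppose that $Y(T+\tau)-Y(T)$ has variance at most $c\tau$ for all $\tau\ge0$, given the past at $T$. Doob's inequality on dyadic intervals shows that, for $\eta,C>0$, the conditional probability that

$$|Y(T+\tau)-Y(T)|>\eta\tau+C\quad\text{for some }\tau\ge0$$

is at most $c/C^2+\sum_{k\ge0}c\,2^{k+1}/(\eta2^k+C)^2$. This bound tends to zero as $C\to\infty$. In particular, $Y(t)=o(t)$ with probability one. The same holds in discrete time.

**Fact B** (Deligkas, Fearnley, Hollender and Melissourgos [2, Theorem 4.23], with accuracy $0.1<1/6$). The following problem is PPAD-hard. Given a directed graph without loops, with in-degrees and out-degrees at most 2, find numbers $y_i\in[0,1]$ such that

- $y_i\le0.1$ whenever $\sum_{j\to i}y_j>0.6$, and
- $y_i\ge0.9$ whenever $\sum_{j\to i}y_j<0.4$.

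PPAD is the class of search problems for which finding a Nash equilibrium of a two-player game is complete.
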